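# A limit to the categorical CSP dichotomy: One pullback square gives NP-intermediate problems unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadek, Jakl, and Opršal extended the Bulatov–Zhuk dichotomy for constraint satisfaction problems (CSPs) to copresheaves on finite categories, that is, to many-sorted structures with unary operations. They point to locally finitely presentable categories as a further setting for their theory, and they ask what happens with operations of higher arity.

We show that the dichotomy does not extend to locally finitely presentable categories unless P = NP. It is enough to require that the template and the instances send a single commutative square to a pullback, which amounts to allowing partial binary operations. Assuming P ≠ NP, we construct a finite-template CSP of this kind that is neither in P nor NP-hard, and we show that tractability of such problems is undecidable. Assuming the Exponential Time Hypothesis, we give explicit examples of complexity $N^{\Theta(\log^a N)}$ for every integer $a\ge 1$. All our templates satisfy the polymorphism criterion which, without the square, implies NP-completeness. We do not address the case in which all operations are total.

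## 1 Introduction

How much algebraic structure can the inputs of a constraint satisfaction problem carry before the gap between P and NP-complete fills up? For a finite relational template there is nothing in the gap, as conjectured by Feder and Vardi [9] and proved by Bulatov [6] and Zhuk [17].

Hadek, Jakl, and Opršal [11] recast this theory for *finite copresheaves*, i.e. functors $A\colon\mathcal S\to\mathsf{Fin}$ from a finite category to finite sets. They identify the polymorphisms of $A$ with the right Kan extension $\operatorname{Ran}_A A$ and prove the following dichotomy [11, Theorem 1.3]. Deciding whether a given copresheaf maps to $A$ is NP-complete if there is a natural transformation $\operatorname{Ran}_A A\to\operatorname{id}$, and it is in P otherwise. In their conclusion, they suggest that their results on reductions should generalise to all locally finitely presentable categories, and they ask whether the Bulatov–Zhuk theorem survives operations of higher arity.

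CSPs with total operations were studied by Barto, DeMeo, and Mottet [2] and by Barto and Mottet [3]. In that setting, an operation can make a CSP tractable even though its polymorphisms are trivial, because there may be only polynomially many homomorphisms to try. Nevertheless, the dichotomy holds for two-element templates [2].

Failures of the dichotomy are known in other directions. Bodirsky and Grohe [5] obtained them for infinite templates, and recent examples are even stable and $\omega$-categorical [4]. Intermediate problems also arise when the inputs are restricted to a suitable polynomial-time class [5, 7]. On the other hand, Guzmán-Pro and Martin [10] proved a dichotomy for inputs that are promised to map to a fixed finite structure. We are not aware of an earlier intermediate CSP with a finite template whose instances are all the finite objects of a locally finitely presentable category.

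| Template and instances | Complexity | Reference |
|---|---|---|
| relational structures | in P or NP-complete | [6, 17] |
| copresheaves | in P or NP-complete | [11] |
| models of a Horn theory | in P or NP-complete | Example 2.3 |
| copresheaves with one pullback square | can be NP-intermediate if P ≠ NP | Theorem 1.2 |

*Figure 1. Where the dichotomy for finite templates stops.*

**Our contributions.** We construct such problems, and we show that a single pullback condition suffices to define the category. This gives a negative answer to the question of [11] for partial binary operations. We also obtain a range of explicit intermediate complexities with matching conditional lower bounds, and we show that no decidable criterion can replace the one in [11] unless P = NP.

### 1.1 Our approach

We add limit conditions to the definition of a finite-template CSP.

**Definition 1.1.** Let $\mathcal S$ be a finite category and $\Phi$ a set of commutative squares in $\mathcal S$. A *model* is a copresheaf $\mathcal S\to\mathsf{Fin}$ that sends every square in $\Phi$ to a pullback. For a fixed model $A$, the problem $\operatorname{CSP}_\Phi(A)$ is to decide whether a given model $X$ has a natural transformation to $A$. If $|\Phi|=1$, we call it a *one-square CSP*.

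Being a model can be checked in polynomial time, so these problems are in NP. The set-valued models form a locally finitely presentable category [1, Chapter 1]. Concretely, a pullback square says that one sort is the set of pairs $(x,y)$ with $f(x)=g(y)$. Morphisms out of that sort are therefore partial binary operations.

The case $\Phi=\emptyset$ is the setting of [11]. Our main result concerns the next case.

**Theorem 1.2.** *If P ≠ NP, then there is a one-square CSP that is neither in P nor NP-hard, even under polynomial-time Turing reductions.*

Under the Exponential Time Hypothesis (ETH), we can determine the complexity of explicit examples. Here $N$ is the number of elements of the instance.

**Theorem 1.3.** *Assume ETH.*

1. *For every integer $a\ge1$, there is a one-square CSP that is solvable in time $N^{O(\log^a N)}$ but, for some $\varepsilon>0$, not in time $O(N^{\varepsilon\log^a N})$.*
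2. *For every computable, non-decreasing, unbounded function $g\colon\mathbb N\to\{1,2,\dots\}$, there is a one-square CSP that is solvable in time $N^{O(g(N))}$ but is not in P.*

**Theorem 1.4.** *If P ≠ NP, then it is undecidable whether a given one-square CSP is in P. This holds even under the promise that the problem is in P or NP-complete.*

**Why the usual encodings do not apply.** The template must satisfy the same conditions as the instances, and the models are closed under products and pullbacks. Hence we cannot simply forbid the instances that we dislike. In fact, every finite copresheaf can be freely completed to a possibly infinite model with the same morphisms to $A$. The only thing that a limit condition can do is to make this completion large.

We use this effect twice. The variables of an instance are placed in the cells of grids. A partial multiplication inside each cell ensures that a cell has only polynomially many possible assignments. Other partial operations force a model with a large grid to contain a long run of a machine. The machine thus controls how large a grid fits into an instance of size $N$.

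**Definition 1.5.** A *machine* $\mathsf M$ has finitely many states, one of them initial, and finitely many counters, which start at zero. Each state carries an instruction of one of four kinds:

- increment a counter;
- test a counter, decrementing it if it is non-zero;
- write the current time into a counter;
- give a *signal*.

Each instruction specifies the next state, and a test specifies one for each outcome. The machine has no input and executes one instruction at each time $0,1,2,\dots$.

Let $t_0<t_1<\cdots$ be the times of the signals, with $t_r=\infty$ if there are at most $r$ signals. Let $\rho(N)$ be the number of signals given before time $N$.

All three theorems follow from the next one, which needs no complexity assumption.

**Theorem 1.6.** *From a machine $\mathsf M$, one can compute a one-square CSP whose template $A$ admits a natural transformation $\operatorname{Ran}_A A\to\operatorname{id}$, and which has the following properties for some constant $c$.*

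- **(a)** *Instances with $N\ge2$ elements can be decided in time $N^{c(\rho(N)+1)}$.*
- **(b)** *Given an $n$-vertex graph $G$ and an integer $k\ge2$ with $t_{k-1}<\infty$, one can compute in time $(t_{k-1}+2^{n/k})^c$ an instance that maps to the template if and only if $G$ is 3-colourable.*

In particular, each of our problems becomes NP-complete when the square is forgotten, by [11, Theorem 1.3].

Several ingredients are borrowed. The bound on the number of assignments in a cell is the semilattice argument of [2, 3]. The encoding of colourings in a grid follows Marx's Grid Tiling [14]. The explicit examples are problems of limited nondeterminism in the spirit of Papadimitriou and Yannakakis [16], and the diagonalisation is Ladner's [13]. Our contribution is to enforce the required trade-off between grid size and instance size by limit conditions that a finite template satisfies.

### 1.2 Organisation of the paper

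Section 2 recalls limit theories, a logical notation in which the construction is easier to read. Section 3 carries out the construction in this notation. Section 4 converts it to a single square and proves Theorem 1.6. Section 5 derives Theorems 1.2–1.4, and Section 6 lists some open directions.

## 2 Preliminaries

Structures and copresheaves are finite and are given by tables. Their *size* is their total number of elements. We write $X\to A$ if there is a morphism from $X$ to $A$. The *polymorphism minion* $\operatorname{pol}(A)$ is the functor $I\mapsto\hom(A^I,A)$ on finite sets. For copresheaves, it is isomorphic to $\operatorname{Ran}_A A$ [11, Section 4.1].

We use ETH only through the following consequence [12]: there is $\delta>0$ such that 3-colourability of $n$-vertex graphs cannot be decided in time $O(2^{\delta n})$. We also use that increments and tests suffice to compute every partial computable function [15].

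### 2.1 Limit theories

We work with finite many-sorted relational signatures, and sorts may be empty. An *atom* is a relational formula $R(\bar x)$ or an equality of two variables. The following is a finite form of a notion due to Coste [8]; see also [1, Chapter 5].

**Definition 2.1.** A *limit theory* $T$ is a finite set of axioms of two kinds:

- *Horn axioms* $\forall\bar x\,(\varphi(\bar x)\to\alpha(\bar x))$, and
- *existence axioms* $\forall\bar x\,(\varphi(\bar x)\to\exists!y\,\alpha(\bar x,y))$,

where $\varphi$ is a possibly empty conjunction of atoms and $\alpha$ is an atom. For a finite model $\mathbf A$ of $T$, the problem $\operatorname{CSP}(T,\mathbf A)$ is to decide whether a given finite model of $T$ has a homomorphism to $\mathbf A$.

We omit the universal quantifiers. A conjunction in the conclusion abbreviates several Horn axioms.

### 2.2 Two examples

**Example 2.2** (Injections and bijections). Let $f\colon a\to b$ be a morphism. A copresheaf $X$ sends the square $f\circ\operatorname{id}_a=f\circ\operatorname{id}_a$ to a pullback exactly when $X(f)$ is injective. It sends the square $\operatorname{id}_b\circ f=\operatorname{id}_b\circ f$ to a pullback exactly when $X(f)$ is bijective. We may therefore list injectivity and bijectivity conditions among our squares.

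**Example 2.3** (Horn axioms alone change nothing). Suppose that $T$ has no existence axioms. Any finite structure can be turned into a model in polynomial time, by adding tuples and identifying elements as the axioms demand. Since $\mathbf A$ is a model, these steps do not change the homomorphisms to $\mathbf A$. Hence $\operatorname{CSP}(T,\mathbf A)$ is equivalent to the ordinary many-sorted CSP of $\mathbf A$, and the dichotomy applies.

## 3 Clocks keep grids small

In this section, we prove the logical version of Theorem 1.6.

**Theorem 3.1.** *From a machine $\mathsf M$, one can compute a limit theory $T_{\mathsf M}$ and a finite model $\mathbf A$ such that $\operatorname{pol}(\mathbf A)\simeq\operatorname{id}$ and $\operatorname{CSP}(T_{\mathsf M},\mathbf A)$ has properties (a) and (b).*

### 3.1 The theory and its template

There are three sorts: *coordinates* $P$, *clock ticks* $C$, and *variables* $V$. The axioms come in three groups.

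**Rulers.** A binary relation $\mathrm{Succ}$ on $P$ is a partial injection:

- **(R)** $\mathrm{Succ}(p,q)\wedge\mathrm{Succ}(p,q')\to q=q'$, and $\mathrm{Succ}(p,q)\wedge\mathrm{Succ}(p',q)\to p=p'$.

We call the connected components of this digraph *rulers*. In a finite model, each ruler is a directed path or a directed cycle, possibly with just one vertex.

**Cells.** There are relations $\mathrm{Row},\mathrm{Col}\subseteq V\times P$, $\mathrm{Mul}\subseteq V^3$, $Z_0,Z_1\subseteq V$, and $\mathrm{Hor},\mathrm{Ver}\subseteq V^4$. We abbreviate $\mathrm{Row}(u,p)\wedge\mathrm{Col}(u,q)$ to $\mathrm{At}(u,p,q)$.

- **(V1)** $\exists!p\,\mathrm{Row}(u,p)$, and $\exists!q\,\mathrm{Col}(u,q)$.
- **(V2)** $\mathrm{At}(u,p,q)\wedge\mathrm{At}(v,p,q)\to\exists!w\,\mathrm{Mul}(u,v,w)$.
- **(V3)** $\mathrm{Mul}(u,v,w)\wedge\mathrm{At}(u,p,q)\to\mathrm{At}(v,p,q)\wedge\mathrm{At}(w,p,q)$.
- **(V4)** $\mathrm{Hor}(u,u',v,v')\wedge\mathrm{At}(u,p,q)\wedge\mathrm{At}(v,p',q')\to\mathrm{At}(u',p,q)\wedge\mathrm{At}(v',p',q')\wedge p=p'\wedge\mathrm{Succ}(q,q')$.
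- **(V5)** The same as (V4) for $\mathrm{Ver}$, with the last two conjuncts replaced by $q=q'\wedge\mathrm{Succ}(p,p')$.

In plain words, the variables are partitioned into *cells* $V_{pq}$ indexed by pairs of coordinates. Each cell carries a binary operation, which we write as $u\cdot v$. The constraints $\mathrm{Hor}$ and $\mathrm{Ver}$ connect horizontally and vertically adjacent cells.

**Clocks.** Let $\mathsf M$ have $m$ counters and initial state $\ell_0$. There are relations $\mathrm{Start}\subseteq P\times P\times C$ and $\mathrm{Next}\subseteq C^2$, and a relation $Q_\ell\subseteq C\times P\times C^m$ for every state $\ell$. We read $Q_\ell(z,p,\bar x)$ as follows: at tick $z$, the machine is in state $\ell$, a pointer rests on the coordinate $p$, and the counters hold $\bar x$.

- **(C1)** $\mathrm{Next}$ is a partial injection, as in (R).
- **(C2)** $\mathrm{Succ}(p,q)\to\exists!z\,\mathrm{Start}(p,q,z)$.
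- **(C3)** $\mathrm{Start}(p,q,z)\wedge\mathrm{Next}(y,z)\to p=q$.
- **(C4)** $\mathrm{Start}(p,q,z)\to Q_{\ell_0}(z,p,z,\dots,z)$.
- **(C5)** $Q_\ell(z,p,\bar x)\to\exists!z'\,\mathrm{Next}(z,z')$, for every state $\ell$.
- **(C6)** For every state $\ell$, the Horn axioms in the table below that belong to its instruction. Each has the premise $Q_\ell(z,p,\bar x)\wedge\mathrm{Next}(z,z')$ in addition to the one shown, and $\ell'$ denotes the next state in the given case.

| Instruction | Further premise | Conclusion |
|---|---|---|
| increment counter $i$ | $\mathrm{Next}(x_i,y)$ | $Q_{\ell'}(z',p,\bar x[i:=y])$ |
| test counter $i$ (zero) | $\mathrm{Start}(q,q',x_i)$ | $Q_{\ell'}(z',p,\bar x)$ |
| test counter $i$ (non-zero) | $\mathrm{Next}(y,x_i)$ | $Q_{\ell'}(z',p,\bar x[i:=y])$ |
| write time to counter $i$ | none | $Q_{\ell'}(z',p,\bar x[i:=z])$ |
| signal | $\mathrm{Succ}(p,p')$ | $Q_{\ell'}(z',p',\bar x)$ |

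Thus every edge of a ruler starts a run of $\mathsf M$. Each signal moves the pointer one step forward, and the run can stop only when the pointer has nowhere to go.

**The template.** In $\mathbf A$, the sorts $P$ and $C$ are singletons and $V=\{0,1\}$. We put

$$u\cdot v=\min(u,v),\qquad Z_0=\{0\},\qquad Z_1=\{1\},\qquad \mathrm{Hor}=\mathrm{Ver}=\{0,1\}^4\setminus\{0101\},$$

and all other relations are full. This is a model of $T_{\mathsf M}$. A homomorphism to $\mathbf A$ is simply a map $V\to\{0,1\}$ that preserves the multiplication, $Z_0$, $Z_1$, $\mathrm{Hor}$, and $\mathrm{Ver}$.

**Lemma 3.2.** $\operatorname{pol}(\mathbf A)\simeq\operatorname{id}$.

*Proof.* A map $\{0,1\}^I\to\{0,1\}$ that preserves $\min$, $Z_0$, and $Z_1$ is the minimum over a non-empty set $J\subseteq I$ of coordinates. Suppose that $|J|\ge2$. Place the tuple $0111\in\mathrm{Hor}$ in one coordinate of $J$ and $1101\in\mathrm{Hor}$ in all other coordinates. The result is $0101\notin\mathrm{Hor}$. Hence the polymorphisms are exactly the projections. ∎

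### 3.2 The price of a ruler

The next two lemmas show that a ruler with $k$ coordinates costs about $t_{k-1}$ elements, up to a polynomial. We use two simple facts: $t_{k-1}\ge k-1$, and at time $t$ no counter exceeds $t$.

**Lemma 3.3.** *If a model of $T_{\mathsf M}$ of size $N$ has a ruler with $k\ge2$ coordinates, then $k\le\rho(N)$.*

*Proof.* The ruler contains a directed path $p_0,\dots,p_{k-1}$ of distinct coordinates. Let $z_0$ be the tick given by (C2) for the edge $(p_0,p_1)$.

We construct ticks $z_t$ for all finite $t\le t_{k-1}$, with $\mathrm{Next}$ holding between consecutive ones. They will satisfy

$$Q_\ell(z_t,\,p_{\rho(t)},\,z_{a_1},\dots,z_{a_m}),$$

where $\ell$ and $a_1,\dots,a_m$ are the state and the counter values of $\mathsf M$ at time $t$.

For $t=0$, this is (C4). Suppose that it holds for some $t<t_{k-1}$. Then (C5) provides $z_{t+1}$, and it remains to find the further premise of the appropriate axiom in (C6).

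- For an increment, $z_{a_i+1}$ is defined because $a_i\le t$.
- For a test, we use $\mathrm{Start}(p_0,p_1,z_0)$ if $a_i=0$, and $\mathrm{Next}(z_{a_i-1},z_{a_i})$ otherwise.
- For a signal, we have $t=t_r$ with $r=\rho(t)<k-1$, so $\mathrm{Succ}(p_r,p_{r+1})$ holds.

This completes the construction.

The ticks $z_t$ are distinct. Indeed, if $z_i=z_j$ with $i<j$, then $z_0=z_{j-i}$ by (C1). So $z_0$ has a predecessor, and (C3) gives $p_0=p_1$, a contradiction. Consequently, $t_{k-1}<N$, which means that $\rho(N)\ge k$. ∎

**Lemma 3.4.** *Let $k\ge2$ and $t_{k-1}<\infty$. In time polynomial in $t_{k-1}$, one can construct a model of (R) and (C1)–(C6) whose coordinates form the directed path $0,1,\dots,k-1$.*

*Proof.* For $0\le j\le k-2$, put $e_j=t_{k-1-j}$, and create ticks $(j,t)$ for $0\le t\le e_j+1$. Declare $\mathrm{Start}(j,j+1,(j,0))$. For every $t\le e_j$, declare $\mathrm{Next}((j,t),(j,t+1))$ and

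$$Q_\ell\big((j,t),\,j+\rho(t),\,(j,a_1),\dots,(j,a_m)\big),$$

where $\ell,a_1,\dots,a_m$ is the configuration of $\mathsf M$ at time $t$. This makes sense because $\rho(t)\le k-1-j$. No other tuples are included.

Axioms (R) and (C1)–(C5) are immediate. For $t<e_j$, the only applicable axiom of (C6) produces the configuration at time $t+1$, which we have declared. For $t=e_j$, the instruction is a signal and the pointer is on $k-1$, so no axiom of (C6) applies. ∎

### 3.3 Small grids are easy

The following is a version of the argument for semilattices in [3, Proposition 10].

**Lemma 3.5.** *Let $F$ be a finite set with a binary operation. There are at most $|F|+1$ maps $h\colon F\to\{0,1\}$ with $h(u\cdot v)=\min(h(u),h(v))$, and they can be listed in polynomial time.*

*Proof.* For $u\in F$, let $U_u$ be the least subset that contains $u$ and is closed under products and factors. The latter means that $v\cdot w\in U_u$ implies $v,w\in U_u$.

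If $h$ is not constantly zero, let $u$ be a product of all elements of $h^{-1}(1)$, in any order and bracketing. The set $h^{-1}(1)$ is closed under products and factors, and each of its elements is $u$ or an iterated factor of $u$. Hence $h^{-1}(1)=U_u$. It therefore suffices to test the zero map and the indicator functions of the sets $U_u$. ∎

*Proof of property (a).* Let the instance have $N$ elements, and put $k=\max(1,\rho(N))$. By (V3)–(V5), every constraint lies within a block $K\times K'$ of cells, where $K$ and $K'$ are rulers. We solve the at most $N^2$ blocks separately. By Lemma 3.3, we have $|K|,|K'|\le k$.

A *state* of a row $p\in K$ is an assignment to the cells $V_{pq}$, $q\in K'$, that preserves the multiplication, $Z_0$, $Z_1$, and $\mathrm{Hor}$. By Lemma 3.5, a row has at most $(N+1)^k$ states, and we can list them. The remaining constraints $\mathrm{Ver}$ connect only rows $p,p'$ with $\mathrm{Succ}(p,p')$.

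If $K$ is a path, we go through its rows in order and keep the states that extend to all previous rows. If $K$ is a cycle, we do the same for each fixed state of the first row, and we check the constraints that close the cycle at the end. The total time is $(N+1)^{3k}N^{O(1)}$. ∎

### 3.4 Grids provide reductions

*Proof of property (b).* Take the ruler and the clocks of Lemma 3.4. Split the vertices of $G$ into $k$ possibly empty parts $U_0,\dots,U_{k-1}$ of size at most $\lceil n/k\rceil$.

A *label* of the cell $(i,j)$ is a pair of maps $\alpha\colon U_i\to\{1,2,3\}$ and $\beta\colon U_j\to\{1,2,3\}$. It is *good* if

- $\alpha(u)\ne\beta(v)$ for every edge $uv$ with $u\in U_i$ and $v\in U_j$, and
- $\alpha=\beta$ in case $i=j$.

Number the labels of the cell as $1,\dots,d_{ij}$. Let $V_{ij}$ be a copy of $\{0,\dots,d_{ij}\}$ with the operation $\min$, and put its least element in $Z_0$ and its greatest element in $Z_1$.

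A map $h\colon V_{ij}\to\{0,1\}$ preserves this structure exactly when there is a label $b$ such that $h(x)=1$ if and only if $x\ge b$. We say that $h$ *selects* $b$. Equivalently, $b$ is the unique label with $h(b-1)=0$ and $h(b)=1$. Hence a constraint $(b-1,b,b'-1,b')$ between two cells forbids precisely the simultaneous selection of $b$ and $b'$.

We add the following constraints.

- For the cells $(i,j)$ and $(i,j+1)$, we use $\mathrm{Hor}$ to forbid all pairs of labels except pairs of good labels with the same first component.
- For the cells $(i,j)$ and $(i+1,j)$, we use $\mathrm{Ver}$ to forbid all pairs of labels with different second components.

The result is a model of $T_{\mathsf M}$. Since $k\ge2$, every cell has a horizontal neighbour. So a homomorphism to $\mathbf A$ is a selection of good labels of the form $(\alpha_i,\beta_j)$ in the cells $(i,j)$. The diagonal cells force $\alpha_i=\beta_i$. Such selections are therefore exactly the proper 3-colourings of $G$.

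Finally, put $B=t_{k-1}+2^{n/k}$, so that $B\ge2$. We have $k\le B$, $n\le B^2$, and $d_{ij}\le 9^{\lceil n/k\rceil}\le 9B^4$. The construction thus takes time polynomial in $B$. ∎

This concludes the proof of Theorem 3.1.

**Remark 3.6.** Neither mechanism works alone. Without the clocks, long rulers are cheap, and the reduction above with $k=n$ proves NP-hardness. Without the multiplication, an arbitrary instance of the Boolean CSP with relations $Z_0$, $Z_1$, and $\mathrm{Hor}$ fits into a single cell over a loop $\mathrm{Succ}(p,p)$.

## 4 One square suffices

We now show that every CSP over a limit theory is equivalent to a one-square CSP, with enough control over sizes to transfer properties (a) and (b).

**Theorem 4.1.** *From a limit theory $T$ and a finite model $\mathbf A$, one can compute a one-square CSP with template $A'$ such that the following hold.*

1. *There is a polynomial-time many-one reduction from $\operatorname{CSP}(T,\mathbf A)$ to the one-square CSP.*
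2. *An instance of the one-square CSP of size $N$ can be decided in polynomial time using at most $N$ queries to $\operatorname{CSP}(T,\mathbf A)$, each of size at most $N$.*
3. *There is a natural transformation $\operatorname{pol}(A')\to\operatorname{pol}(\mathbf A)$.*

The proof has two steps. The first is a finite version of the standard syntactic category of a theory. The second merges the resulting squares into one.

### 4.1 From axioms to squares

Let $K\ge2$ bound the arities of the relations and the number of variables in each axiom of $T$. We define a finite category $\mathcal S$.

An object $[\bar x\mid\varphi]$ consists of a tuple of at most $K$ distinct sorted variables, taken up to renaming, and a set $\varphi$ of atoms in these variables. A morphism $[\bar x\mid\varphi]\to[\bar y\mid\psi]$ is a sort-preserving substitution $\sigma$ of variables from $\bar x$ for the variables $\bar y$, such that $\varphi\to\psi^\sigma$ follows from the Horn axioms of $T$. This condition is decidable, since it suffices to check it in structures with at most $K$ elements.

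We write $[\bar x]$ when $\varphi$ is empty. The object $1$ with no variables is terminal. Let $\Phi$ consist of the squares that express the following conditions; see Example 2.2.

1. $[\bar x,y]$ is the pullback of $[\bar x]\to1\leftarrow[y]$.
2. The morphism $[\bar x\mid\varphi]\to[\bar x]$ given by the identity substitution is injective.
3. For every substitution $\sigma$, the object $[\bar x\mid\varphi\cup\psi^\sigma]$ is the pullback of $[\bar x\mid\varphi]\xrightarrow{\sigma}[\bar y]\leftarrow[\bar y\mid\psi]$.
4. The diagonal $[x]\to[y,y'\mid y=y']$ is bijective.
5. For every existence axiom $\varphi\to\exists!y\,\alpha$, the projection $[\bar x,y\mid\varphi\cup\{\alpha\}]\to[\bar x\mid\varphi]$ is bijective.

Every finite model $\mathbf X$ of $T$ gives a model $\mathbf X^\vartriangle$ of $(\mathcal S,\Phi)$, which sends $[\bar x\mid\varphi]$ to the set $\varphi^{\mathbf X}$ of tuples satisfying $\varphi$. It is computable in polynomial time. The assignment $\mathbf X\mapsto\mathbf X^\vartriangle$ preserves finite products. It is also full and faithful, because a natural transformation $\mathbf X^\vartriangle\to\mathbf A^\vartriangle$ commutes with the projections and so acts coordinatewise.

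**Lemma 4.2.** *Every model $Y$ of $(\mathcal S,\Phi)$ is isomorphic to a disjoint union of $|Y(1)|$ models of the form $\mathbf X^\vartriangle$. The structures $\mathbf X$ have size at most that of $Y$ and are computable in polynomial time.*

*Proof.* Since $1$ is terminal, $Y$ is the disjoint union of its fibres over the elements of $Y(1)$. Each fibre is again a model, so we may assume that $Y(1)$ is a singleton.

Take the sets $Y[x]$ as the sorts of $\mathbf X$. By condition 1 and induction, the projections identify $Y[\bar x]$ with the product of the corresponding sorts. A morphism $[\bar x]\to[\bar y]$ then acts by the expected rearrangement of coordinates, because its composites with projections are projections. By condition 2, we may regard $Y[\bar x\mid\varphi]$ as a subset of $Y[\bar x]$, and all morphisms act as restrictions of these rearrangements.

Define $R^{\mathbf X}=Y[\bar y\mid R(\bar y)]$ for each relation symbol $R$. By condition 4, the set $Y[y,y'\mid y=y']$ is the equality relation. Adding one atom at a time and using condition 3, we obtain $Y[\bar x\mid\varphi]=\varphi^{\mathbf X}$ for all objects.

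Every Horn axiom $\varphi\to\alpha$ gives a morphism $[\bar x\mid\varphi]\to[\bar x\mid\alpha]$, so it holds in $\mathbf X$. The existence axioms hold by condition 5. ∎

### 4.2 Merging the squares

Let $\Phi=\{\square_1,\dots,\square_d\}$. The idea is to form the disjoint union of the squares and to exhibit each $\square_i$ as a retract of it. Retractions need a base point, and we use marks to prevent homomorphisms from sending everything to that point.

We first define a finite category $\mathcal S_+$ whose objects are families of objects of $\mathcal S$. It contains the one-element families, which we identify with the objects of $\mathcal S$. It also contains four new objects

$$w_\kappa=(\square_1(\kappa),\dots,\square_d(\kappa)),$$

one for each corner $\kappa$ of a square. A morphism $(s_i)_{i\in I}\to(s'_j)_{j\in J}$ is a partial injection $\pi$ from $I$ to $J$, together with morphisms $f_i\colon s_i\to s'_{\pi(i)}$ for all $i$ in the domain of $\pi$. We call it *zero* if $\pi$ is empty.

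The edges of the squares $\square_i$, taken componentwise, form a commutative square $\square$ on the objects $w_\kappa$. Each family has projections $\mathrm{pr}_i$ to its members and inclusions from its members. These morphisms exhibit every $\square_i$ as a retract of $\square$.

Let $\mathcal S'$ be obtained from $\mathcal S_+$ by freely adding, for each object $s$ of $\mathcal S$, a new object $\bar s$ and a morphism $\mu_s\colon\bar s\to s$. This category is still finite. A copresheaf $Y$ on $\mathcal S'$ is a copresheaf on $\mathcal S_+$ together with arbitrary maps $Y(\bar s)\to Y(s)$. We call the elements in the images of these maps *marked*.

For a model $X$ of $(\mathcal S,\Phi)$, define a copresheaf $X_+$ on $\mathcal S'$ by

$$X_+\big((s_i)_{i\in I}\big)=\{*\}\sqcup\bigsqcup_{i\in I}X(s_i),\qquad X_+(\bar s)=X(s).$$

A morphism $(\pi,f)$ acts by $X(f_i)$ on the summands in the domain of $\pi$, and it sends everything else to $*$. The map $X_+(\mu_s)$ is the inclusion. The square $X_+(\square)$ is a disjoint union of pullback squares, so $X_+$ is a model of $(\mathcal S',\{\square\})$.

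Conversely, let $Y$ be a model of $(\mathcal S',\{\square\})$. A retract of a pullback square is a pullback square, so the restriction $Y|_{\mathcal S}$ is a model of $(\mathcal S,\Phi)$. Let $Y^\circ$ be the union of those connected components of $Y|_{\mathcal S}$ that contain a marked element. Being a union of components, $Y^\circ$ is also a model.

**Lemma 4.3.** *Let $A$ and $X$ be models of $(\mathcal S,\Phi)$, and let $Y$ be a model of $(\mathcal S',\{\square\})$. Then $X\to A$ if and only if $X_+\to A_+$. Moreover, $Y\to A_+$ if and only if the following three conditions hold:*

- *(i) $Y^\circ\to A$;*
- *(ii) no element of $Y^\circ$ lies in the image of a zero morphism;*
- *(iii) for every $y\in Y(w_\kappa)$, at most one of the elements $\mathrm{pr}_i(y)$ lies in $Y^\circ$.*

*Proof.* The assignment $X\mapsto X_+$ is functorial. Conversely, a morphism $X_+\to A_+$ preserves marked elements, so it restricts to a morphism $X\to A$. This proves the first statement.

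Suppose that $Y\to A_+$. The restriction $A_+|_{\mathcal S}$ is the disjoint union of $A$ and a one-point copresheaf. Marked elements are sent to $A$, and hence so is all of $Y^\circ$, which gives (i). In $A_+$, zero morphisms are constant with value $*$, and every element has at most one projection different from $*$. This gives (ii) and (iii).

Now assume (i)–(iii). Extend a morphism $Y^\circ\to A$ to $h\colon Y|_{\mathcal S}\to A_+|_{\mathcal S}$ by sending all other components to $*$. For a family $w=(s_i)_i$, the projections identify $A_+(w)$ with the set of tuples in $\prod_i A_+(s_i)$ that have at most one entry different from $*$. By (iii), we may therefore define

$$H(y)=\big(h(\mathrm{pr}_i\,y)\big)_i\qquad\text{for }y\in Y(w).$$

Let $F=(\pi,f)$ be a morphism of $\mathcal S_+$. We compare the $j$-th entries of $H(Fy)$ and $F(Hy)$.

- If $j=\pi(i)$ for some $i$, then this $i$ is unique and $\mathrm{pr}_jF=f_i\,\mathrm{pr}_i$. Both entries equal $f_i(h(\mathrm{pr}_i\,y))$ by the naturality of $h$.
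- Otherwise, $\mathrm{pr}_jF$ is zero. Both entries equal $*$, the first one by (ii).

Finally, for $y\in Y(\bar s)$, put $H(y)=h(\mu_s y)$. This lies in $A(s)=A_+(\bar s)$ because $\mu_s y$ is marked. Thus $H$ is a natural transformation $Y\to A_+$. ∎

*Proof of Theorem 4.1.* Put $A=\mathbf A^\vartriangle$ and $A'=A_+$. The reduction in item 1 is $\mathbf X\mapsto(\mathbf X^\vartriangle)_+$.

For item 2, we compute $Y^\circ$ and check conditions (ii) and (iii) of Lemma 4.3. We then decompose $Y^\circ$ by Lemma 4.2 and ask whether each of the resulting structures maps to $\mathbf A$.

For item 3, a morphism $(A_+)^I\to A_+$ restricts on the marked elements to a morphism $A^I\to A$, naturally in $I$. Since $\operatorname{pol}(A)\simeq\operatorname{pol}(\mathbf A)$, this gives the required transformation. ∎

*Proof of Theorem 1.6.* Apply Theorem 4.1 to the theory and the template of Theorem 3.1. Property (b) is preserved by item 1. Property (a) is preserved by item 2, because $\rho$ is non-decreasing. Item 3 gives $\operatorname{Ran}_{A'}A'\simeq\operatorname{pol}(A')\to\operatorname{id}$. ∎

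## 5 Tuning the clock

It remains to choose the machines. We write $\Pi_{\mathsf M}$ for the one-square CSP given by Theorem 1.6.

### 5.1 Explicit intermediate problems

**Lemma 5.1.** *Assume ETH, and suppose that $\rho$ is unbounded. Then $\Pi_{\mathsf M}$ is not in P. If moreover $\rho(N^2)=O(\rho(N))$, then there is $\varepsilon>0$ such that $\Pi_{\mathsf M}$ cannot be decided in time $O(N^{\varepsilon\rho(N)})$.*

*Proof.* All the times $t_r$ are finite. Suppose that $\Pi_{\mathsf M}$ is solvable in time $O(N^b)$, where $b\ge1$. For each fixed $k$, property (b) then decides 3-colourability in time $O(2^{bcn/k})$. This contradicts ETH when $k$ is large.

For the second statement, let $G$ have $n$ vertices with $n$ large, and let $k$ be the largest integer with

$$t_{k-1}<2^{\lfloor n/k\rfloor}.$$

We have $k\to\infty$ as $n\to\infty$. Since $t_{k-1}\ge k-1$, also $n/k\to\infty$. Running $\mathsf M$ finds $k$ in time $2^{O(n/k)}$. Within a similar time, property (b) produces an instance of size $N\le2^{2cn/k}$.

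Put $N_0=2^{\lfloor n/(k+1)\rfloor}$. The maximality of $k$ gives $t_k\ge N_0$, so $\rho(N_0)\le k$. For large $n$, we have $N\le N_0^{4c}$. The assumption on $\rho$ therefore yields $\rho(N)\le Dk$ for a constant $D$.

An algorithm with running time $O(N^{\varepsilon\rho(N)})$ would thus decide 3-colourability in time $O(2^{2cD\varepsilon n})+2^{o(n)}$. This contradicts ETH for $\varepsilon=\delta/(2cD)$. ∎

**Example 5.2** (A three-state machine). Let $\mathsf M$ repeat the following round: give a signal, write the time into its only counter, and count down to zero. Then $t_{r+1}=2t_r+4$, so $t_r=4(2^r-1)$ and $\rho(N)=\Theta(\log N)$. Under ETH, the complexity of $\Pi_{\mathsf M}$ is $N^{\Theta(\log N)}$.

*Proof of Theorem 1.3.* For item 1, modify Example 5.2 so that the $j$-th round starts by giving $j^{a-1}$ signals. With additional counters, this takes a number of steps polynomial in $j$. The $j$-th round then ends at time $\Theta(2^j)$, and by then $\Theta(j^a)$ signals have been given. Hence $\rho(N)=\Theta(\log^aN)$. The two bounds follow from property (a) and Lemma 5.1.

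For item 2, let the machine do the following before its $r$-th signal, for $r=1,2,\dots$. It searches for a number $N_r$ with $g(N_r)\ge r$, and then it waits for $N_r$ steps. The function $\rho$ is unbounded. If $\rho(N)=r\ge1$, then $N_r\le N$, so $\rho(N)\le g(N)$. Again, property (a) and Lemma 5.1 apply. ∎

### 5.2 Ladner's argument returns

To weaken the assumption to P ≠ NP, we let the machine alternate between long silences and frequent signals.

*Proof of Theorem 1.2.* Fix an effective list $\mathcal B_1,\mathcal B_2,\dots$ of deterministic Turing machines in which each machine occurs infinitely often. We say that $\mathcal B_i$ *fails on $G$ within $s$ steps* if it does not correctly decide the 3-colourability of $G$ in at most $s$ steps. This is a decidable property. Since P ≠ NP, for all $i$ and $e$ there are arbitrarily large $n$ such that $\mathcal B_i$ fails within $n^e$ steps on some $n$-vertex graph.

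The machine $\mathsf M$ keeps the number of signals given so far in a dedicated counter. For $i=1,2,\dots$, it runs the following two phases.

*Quiet phase $i$.* Let $r$ be the number of signals given so far. Without signalling, search for a graph $G_i$ with $n\ge2$ vertices on which $\mathcal B_i$ fails within $n^{i(r+1)}$ steps. Then wait for at least $n^i$ further steps. For these values of $n$ and $r$, we have

$$\rho(n^i)\le r.\tag{5.1}$$

*Loud phase $i$.* Read the current time $\tau$. Search for a graph $G'_i$ with $n\ge\tau+2$ vertices on which $\mathcal B_i$ fails within $n^i$ steps, and then execute at least $n$ further instructions. After each instruction of this routine, insert a signal and an increment of the signal counter. The phase gives at least $n$ signals, one in every three steps. For this value of $n$, we have

$$t_{n-1}\le\tau+3n\le4n.\tag{5.2}$$

Every search terminates, so all phases are completed and all the times $t_r$ are finite.

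Suppose first that $\Pi_{\mathsf M}$ is in P. Property (b) with $k=n$ gives a Turing machine $\mathcal B$ that decides 3-colourability in time $(t_{n-1}+2)^b$ for all $n\ge2$, where $b$ is a constant. Choose $i\ge4b$ with $\mathcal B_i=\mathcal B$. By (5.2), its running time on $G'_i$ is at most $(5n)^b\le n^{4b}\le n^i$. This contradicts the choice of $G'_i$.

Suppose next that 3-colourability has a polynomial-time Turing reduction to $\Pi_{\mathsf M}$. Answer its queries by the algorithm of property (a). This gives a Turing machine $\mathcal B$ that decides 3-colourability in time $n^{b(\rho(n^b)+1)}$ for all $n\ge2$, where $b$ is a constant. Choose $i\ge b$ with $\mathcal B_i=\mathcal B$. By (5.1), its running time on $G_i$ is at most $n^{i(r+1)}$. This contradicts the choice of $G_i$. ∎

### 5.3 There is no decidable criterion

*Proof of Theorem 1.4.* Let $\mathsf N$ be an ordinary counter machine started with zero counters. Let $\mathsf M$ run $\mathsf N$ without signalling and, if $\mathsf N$ halts, give a signal at every later step.

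If $\mathsf N$ does not halt, then $\rho=0$, and $\Pi_{\mathsf M}$ is in P by property (a). If $\mathsf N$ halts, then $t_r=t_0+r$. Property (b) with $k=n$ is then a polynomial-time reduction from 3-colourability, so $\Pi_{\mathsf M}$ is NP-complete.

The category, the square, and the template of $\Pi_{\mathsf M}$ are computable from $\mathsf N$. If P ≠ NP, a test for tractability would therefore solve the halting problem for counter machines, which is undecidable [15]. ∎

## 6 Conclusion

Assuming P ≠ NP, the dichotomy for copresheaves does not survive the addition of one pullback condition. Its tractable half does survive, since restricting the instances cannot make a problem harder. What is lost is the uniformity of the other half. Templates with $\operatorname{Ran}_A A\to\operatorname{id}$ can give problems that are tractable, intermediate, or NP-complete, and no algorithm can tell which case occurs.

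**Total operations.** Our multiplication has to be partial. If it were total, Lemma 3.5 would apply to all variables at once, and the problem would be in P. The construction therefore says nothing about the question of [11] when all operations are total.

**Familiar categories.** Our categories are designed for the purpose. The most familiar partial binary operation is composition, which suggests the following problem. Fix a functor $\mathcal E\to\mathcal S$ between finite categories, and ask whether a given functor $\mathcal J\to\mathcal S$ from a finite category lifts to $\mathcal E$. For discrete opfibrations, this is the satisfiability version of the CSP in [11]. Does the dichotomy hold for arbitrary functors?

**Which degrees occur?** All our examples behave like 3-colouring with a limited amount of nondeterminism. We do not know whether every problem in NP is polynomial-time equivalent to a one-square CSP.
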